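# Permanent Enlarged Controllability of Caputo Sub-Diffusion Processes: Admissible Orders and the Minimal Number of Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a control that stops at time $T$ can drive a Caputo sub-diffusion of order $\alpha\in(0,1)$ into a closed subspace $G$ so that the state never leaves $G$ again. For $G=\{0\}$, memory is known to forbid this. We consider the Dirichlet Laplacian $A$, a control region that misses an open set, and a subspace $G$ of finite codimension $r\ge1$ with smooth normal vectors in general position. We prove that the task can be achieved for all initial states in a finite-codimensional subspace of $D(A)$ if, and only if, $\alpha=1/q$ or $\alpha=2/q$ with $q\geq3$ odd. For $\alpha=2/q$ we assume that the region observes the Schrödinger equation. For these orders we identify the initial states exactly, and every initial state is allowed if the control is frozen instead of switched off. At least $(q-1)r+1$ scalar actuators are needed. On an interval, that many randomly chosen zone or pointwise actuators suffice almost surely.

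**Keywords:** Caputo sub-diffusion, enlarged controllability, controllability to rest, rational orders, zone and pointwise actuators, minimum energy.

## 1 Introduction

Derivatives of non-integer order are a standard way of building memory into an evolution equation. With a time derivative of order $\alpha\in(0,1)$, the heat equation becomes the sub-diffusion equation, a basic model of transport in crowded and porous media [1].

In control theory, memory changes what it means to reach a target. A solution of the heat equation that has been driven to zero stays there, whereas a sub-diffusion keeps moving under the influence of its past. Approximate controllability at a given instant survives [2]. However, Lü and Zuazua [3] proved that time-fractional systems cannot be brought to rest, even in finite dimension. For bounded controls in a subregion, null controllability at a single instant also fails [4]. Moving controls overcome the memory for certain special kernels [5]. See [6] for a survey.

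It is therefore natural to enlarge the target. Following Lions [7], Karite, Boutoulout and Torres [8] asked that the state of a Caputo sub-diffusion belong, at time $T$, to a closed subspace $G$. They considered zone actuators, pointwise actuators and controls of minimum energy. Their requirement concerns one instant, so it leaves open whether a larger target removes the obstruction of [3]. Can the state be put in $G$ and be made to *stay* there after the control has stopped?

The closest results come from inverse problems and suggest a negative answer. Janno and Kian [9], Yamamoto [10] and Janno [11] showed that measurements taken after a source has stopped still determine it. For general sources, and for sources with two unknown factors, the uniqueness theorems of [11] and [9] assume that $\alpha$ is irrational.

Here we show that the answer is positive for a sparse set of orders, namely

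$$
\mathfrak A=\Big\{\frac pq:\ p\in\{1,2\},\ q\ge3\text{ odd}\Big\}=\Big\{\frac23,\frac25,\frac13,\frac27,\frac29,\frac15,\dots\Big\}.
$$

We call the system *permanently $G$-controllable* if the task can be achieved for all initial states in $D(A)$ that satisfy finitely many linear conditions. Some such conditions are unavoidable. Let $G$ have finite codimension $r$ and smooth normal vectors in general position (Definition 3). General position is generic when the spectrum is simple. We prove the following.

* Let the control act in a region $\omega$ that misses an open set. Then the system is permanently $G$-controllable if, and only if, $\alpha\in\mathfrak A$. These are also exactly the orders for which every initial state can be held in $G$ by a control that is constant after $T$ (Theorem 5). The orders $1/q$ need no geometric assumption on $\omega$. For the orders $2/q$ we make one, and it cannot simply be dropped.
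* With finitely many actuators, it is necessary that $\alpha=p/q\in\mathfrak A$ and that there be at least $(q-1)r+1$ of them (Theorems 3 and 6). On an interval this number suffices, almost surely, for both zone and pointwise actuators (Theorem 7).

Thus, for the order $0.4$ used in the examples of [8], a generic hyperplane requires exactly five pointwise actuators. For the orders $0.3$ and $0.5$, no number of actuators is enough.

Our necessary conditions come from the branch point of the Laplace transform. This idea is used in [9, 11], and the irrational case of Theorem 1 is a variant of the results there. The link between rational orders and equations of higher order in space is also classical (see, e.g., [12]). To our knowledge, the positive results, the classification of the orders and the count of actuators are new.

Section 2 collects the tools. Section 3 defines permanent enlarged controllability and reduces it to a state-constrained problem of integer order. The main results are proved in Section 4. Section 5 treats the control of minimum energy, Section 6 gives examples, and Section 7 lists open questions.

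## 2 Preliminaries

Let $\Omega\subset\mathbb R^d$ be a bounded connected open set with smooth boundary. Let $A=-\Delta$ on $H=L^2(\Omega)$, with Dirichlet conditions. We denote its distinct eigenvalues by $\lambda_1<\lambda_2<\cdots$ and its spectral projections by $P_n$. We write $H_\sigma$, $\sigma\in\mathbb R$, for the scale of spaces with norms $\|A^\sigma\cdot\|$, and $H_\infty=\bigcap_\sigma H_\sigma\subset C^\infty(\overline\Omega)$. Spaces are real and are complexified when needed. The pairing $\langle\cdot,\cdot\rangle$ is then extended bilinearly.

For $\alpha\in(0,1)$ we consider

$$
{}^CD^\alpha y(t)+Ay(t)=\mathcal Bu(t),\quad t>0,\qquad y(0)=y_0\in H, \tag{1}
$$

where ${}^CD^\alpha y(t)=\frac1{\Gamma(1-\alpha)}\int_0^t(t-\tau)^{-\alpha}y'(\tau)\,d\tau$, $U$ is a Hilbert space, and $\mathcal B\in\mathcal L(U,H_{-1})$. Two cases matter.

* *Distributed control:* $U=L^2(\omega)$ and $\mathcal Bu=\mathbf 1_\omega u$, where $\omega\subset\Omega$ is open and nonempty.
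* *Finitely many actuators:* $U=\mathbb R^m$ and $\mathcal Bu=\sum_jf_ju_j$. A zone actuator has $f_j\in L^2(\Omega)$. A pointwise actuator has $f_j=\delta_{b_j}$, which lies in $H_{-1}$ when $d\le3$.

Unless stated otherwise, $u\in L^2(0,T;U)$ and $u(t)=0$ for $t>T$. Its Laplace transform $\hat u$ is then entire, and bounded for $\operatorname{Re}s\ge0$.

**Definition 1.** Let $\gamma_\lambda(t)=t^{\alpha-1}E_{\alpha,\alpha}(-\lambda t^\alpha)$, where $E_{\alpha,\beta}$ is the Mittag-Leffler function. The mild solution of (1) is given by

$$
P_ny(t)=E_{\alpha,1}(-\lambda_nt^\alpha)P_ny_0+\int_0^t\gamma_{\lambda_n}(t-\tau)P_n\mathcal Bu(\tau)\,d\tau .
$$

The kernel $\gamma_\lambda$ is completely monotone, its Laplace transform is $(s^\alpha+\lambda)^{-1}$, and $E_{\alpha,1}(-\lambda t^\alpha)=1-\lambda\int_0^t\gamma_\lambda$ (see [13]). Hence $\int_0^\infty\gamma_\lambda=1/\lambda$ and $|\gamma_\lambda(t)|\le(\lambda\operatorname{Re}t)^{-1}$ for $\operatorname{Re}t>0$. It follows that the control term lies in $L^2(0,\infty;H)$, that $y:(T,\infty)\to H$ is analytic, and that $y(t)\to0$ as $t\to\infty$. Moreover,

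$$
s\hat y(s)-y_0=(s^\alpha+A)^{-1}F(s),\qquad F(s):=s\mathcal B\hat u(s)-Ay_0,\qquad s>0. \tag{2}
$$

The function $F$ is entire with values in $H_{-1}$.

For $p\in\{1,2\}$ and an integer $q\ge3$, we shall use the auxiliary system

$$
\partial_t^pv+A^qv=\mathcal Bu,\qquad v(0)=v_0,\qquad \partial_tv(0)=0\ \text{ if }p=2. \tag{3}
$$

For $p=2$ and distributed control we need the condition

$$
\|h\|\le C\big(\|(A-\lambda)h\|+\|h\|_{L^2(\omega)}\big)\qquad\text{for all }h\in D(A),\ \lambda\in\mathbb R. \tag{S}
$$

It is equivalent to observability of the Schrödinger equation from $\omega$ in some time [14]. It holds under the geometric control condition [14, 15], and in particular for every $\omega$ when $d=1$.

**Lemma 1** (See [14, 16, 17, 18]). *Consider a distributed control. Let $p=1$, or let $p=2$ and assume (S). For all $T>0$ and $v_0\in H_{q-1}$ there is a control for which the solution of (3) vanishes for $t\geq T$.*

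*Proof.* For $p=1$ this is the null controllability of $\partial_t+A^\sigma$, $\sigma>1/2$, from any open set and in any time [16, 17].

For $p=2$ we use the following resolvent criterion [14, 18]. Let $L$ be self-adjoint with compact resolvent, and let $\mathcal C$ be a bounded operator that annihilates no eigenvector of $L$. Suppose that, for large real $|\tau|$,

$$
\|x\|\le\varepsilon(\tau)\|(L-\tau)x\|+C\|\mathcal Cx\|,\qquad \varepsilon(\tau)\to0\ \text{ as }|\tau|\to\infty .
$$

Then $\|x\|^2\le C_T\int_0^T\|\mathcal Ce^{itL}x\|^2dt$ for every $T>0$.

Take $L=\operatorname{diag}(A^{q/2},-A^{q/2})$ and $\mathcal C(a,b)=(a+b)|_\omega$. By (S), no eigenvector is annihilated. Let $\tau>0$. Since $|x^{q/2}-1|\ge|x-1|$ for $x>0$, condition (S) with $\lambda=\tau^{2/q}$ gives

$$
\|a\|\le C\tau^{2/q-1}\|(A^{q/2}-\tau)a\|+C\|a+b\|_{L^2(\omega)}+C\|b\| .
$$

Also $\|b\|\le\tau^{-1}\|(A^{q/2}+\tau)b\|$. The case $\tau<0$ is symmetric. As $q>2$, the criterion applies. By duality, (3) is exactly controllable in $H_{q/2}\times H$. ∎

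**Lemma 2.** *Let $p\in\{1,2\}$, $q\ge3$ and $T>0$. Let $\zeta_n$ be real numbers with $|\zeta_n+(n\pi)^{2q}|<1$ for large $n$. For $n_0$ large enough, put $S=\{s:\ s^p=\zeta_n\text{ for some }n\ge n_0\}$. One can find $g\in L^2(0,T;\mathbb C)$ such that $\hat g$ takes prescribed square-summable values on $S$ and has prescribed finite Taylor expansions at finitely many points outside $S$.*

*Proof.* Put $\tau=T/2$. For $p=2$, the points of $S$ are imaginary and their gaps exceed $2\pi/\tau+1$. Ingham's theorem [19] gives $g\in L^2(0,\tau)$ with the prescribed values on $S$.

For $p=1$, the $\zeta_n$ are separated and $\sum|\zeta_n|^{-1}<\infty$. By [20], the functions $e^{\zeta_nt}$ have a biorthogonal family $\theta_n$ in $L^2(0,\tau)$ with $\|\theta_n\|\le Ce^{|\zeta_n|\tau/2}$. Then $g(t)=\sum a_ne^{\zeta_n\tau}\theta_n(\tau-t)$ satisfies $\hat g(\zeta_n)=a_n$.

Applying this with one more index, we get a nonzero function in $L^2(0,\tau)$ whose transform vanishes on $S$. After convolution we have such a function $\rho\in C_c^\infty(0,T)$. If $\hat\rho(s_0)=0$, then $\hat\rho(s)/(s-s_0)$ is again the transform of a function in $C_c^\infty(0,T)$. So we may assume that $\hat\rho\ne0$ at the additional points. Adding to $g$ a suitable combination of derivatives of $\rho$ now adjusts the Taylor expansions, by Hermite interpolation. ∎

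**Lemma 3** (See [21, Chapters 6 and 7]). *(a) If $0\ne g\in L^2(0,T)$ and $a=\max\operatorname{supp}g$, then $\varrho^{-1}\log|\hat g(\varrho e^{i\theta})|\to a|\cos\theta|$ as $\varrho\to\infty$, for almost every $\theta\in(\pi/2,\pi)$.*

*(b) A function that is holomorphic and bounded on a closed half-plane, and decays exponentially along a ray of its boundary, vanishes identically.*

Part (a) is the Ahlfors–Heins theorem. Part (b) follows from the convergence of the logarithmic integral.

## 3 Permanent Enlarged Controllability

Let $G\ne H$ be a closed subspace of $H$.

**Definition 2.** We denote by $\mathcal N_T(G)$ the space of all $y_0\in H$ for which some control, switched off at time $T$, gives

$$
y(t)\in G\qquad\text{for all }t>T. \tag{4}
$$

System (1) is *permanently $G$-controllable* in time $T$ if $\mathcal N_T(G)\cap D(A)$ has finite codimension in $D(A)$.

**Remark 1.** By analyticity, (4) holds as soon as $y(t)\in G$ on some interval after $T$, however short.

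For an integer $q\ge2$, set

$$
G_q=\{y_0\in H:\ A^{-j}y_0\in G\ \text{ for }1\le j\le q-1\}.
$$

**Theorem 1.** *Assume that (4) holds.*

*(a) If $\alpha$ is irrational, then $P_ny_0\in G$ for all $n$. Thus the uncontrolled trajectory already lies in $G$.*

*(b) If $\alpha=p/q$ in lowest terms, then $y_0\in G_q$, and*

$$
P_nF(s)\in G\qquad\text{whenever }s^p=(-\lambda_n)^q. \tag{5}
$$

*Proof.* Let $\varphi\in G^\perp$. By (4), the function $h(s)=\langle s\hat y(s)-y_0,\varphi\rangle$ is entire.

(a) For small $s>0$, formula (2) gives

$$
h(s)=\sum_{j\ge0}(-s^\alpha)^j\langle A^{-j-1}F(s),\varphi\rangle .
$$

Expanding $F$, we obtain an absolutely convergent series in the powers $s^{j\alpha+l}$, $j,l\geq0$. These exponents are distinct, and only finitely many lie in any bounded set. So the coefficient of each non-integer power vanishes. For $l=0$ this reads $\sum_n\lambda_n^{-j}\langle P_ny_0,\varphi\rangle=0$ for all $j\ge1$. Letting $j\to\infty$, we find successively that every $\langle P_ny_0,\varphi\rangle$ is zero.

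(b) Put $V(s)=(A^q-(-1)^qs^p)^{-1}F(s)$. The identity $A^q-(-z)^q=(z+A)\sum_{j<q}(-z)^jA^{q-1-j}$ turns (2) into

$$
\langle s\hat y(s)-y_0,\varphi\rangle=\sum_{j=0}^{q-1}(-s^\alpha)^jh_j(s),\qquad h_j(s)=\langle A^{q-1-j}V(s),\varphi\rangle . \tag{6}
$$

Each $h_j$ is meromorphic in $\mathbb C$ and holomorphic at $0$. The numbers $j\alpha$, $0\le j<q$, are distinct modulo $1$. Comparing powers of $s$, we get

$$
h_1\equiv\dots\equiv h_{q-1}\equiv0. \tag{7}
$$

Since $h_j(0)=-\langle A^{-j}y_0,\varphi\rangle$, we have $y_0\in G_q$. Finally,

$$
h_{q-1}(s)=\sum_n\frac{\langle P_nF(s),\varphi\rangle}{\lambda_n^q-(-1)^qs^p},
$$

and the vanishing of the residues gives (5). ∎

**Remark 2.** In all cases $A^{-1}y_0\in G$. So $\mathcal N_T(G)$ never contains $D(A)$, which explains the form of Definition 2. It also follows that permanent $G$-controllability forces $G$ to have finite codimension.

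**Definition 3.** The order $\alpha$ is *admissible* if $\alpha\in\mathfrak A$. The subspace $G$ is *smooth* if $G^\perp$ has a finite basis $\varphi_1,\dots,\varphi_r$ contained in $H_\infty$. A smooth $G$ is *in general position* if

* **(G1)** $G$ contains no eigenfunction of $A$;
* **(G2)** the functions $A^i\varphi_l$ ($i\ge0$, $1\le l\le r$) are linearly independent on every subset of $\Omega$ of positive measure.

**Remark 3.** Suppose that all eigenvalues have multiplicity at most $r$. This holds for every $r\ge1$ on an interval and on generic domains [22]. Then general position holds for a residual set of $(\varphi_1,\dots,\varphi_r)\in H_\infty^r$.

Indeed, (G1) says that for each $n$ the vectors $P_n\varphi_l$ span $P_nH$, which is an open dense condition. For (G2), fix integers $I,j\geq1$. Require that each normalized combination of the $A^i\varphi_l$, $i\le I$, have a zero set of measure less than $1/j$. This condition is open, because the measure of the zero set is upper semicontinuous under uniform convergence. To see that it is dense, truncate the eigenfunction expansions, and add to each $\varphi_l$ small multiples of $I+1$ eigenfunctions, all with new and distinct eigenvalues. The combinations are then real analytic, and they are nonzero by Vandermonde's determinant.

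For admissible $\alpha=p/q$ and smooth $G$, define

$$
\mathcal K=G^\perp+AG^\perp+\dots+A^{q-2}G^\perp,\qquad k=\dim\mathcal K,\qquad v_0=A^{1-q}y_0 .
$$

Then $y_0\in G_q$ if, and only if, $v_0\perp\mathcal K$. In general position, $k=(q-1)r$. We choose a basis $\psi_1,\dots,\psi_k$ of $\mathcal K$ and write

$$
\Psi h=(\langle h,\psi_i\rangle)_{i\le k},\qquad R(\zeta)=(\zeta+A^q)^{-1}.
$$

**Theorem 2.** *Let $\alpha=p/q$ be admissible and $G$ smooth. Let $v$ solve (3) with $v_0=A^{1-q}y_0$ and the same control as $y$. Then (4) holds if, and only if,*

$$
v(t)\perp\mathcal K\qquad\text{for all }t\ge0. \tag{8}
$$

*In that case $\langle y(t),\varphi\rangle=\langle v(t),A^{q-1}\varphi\rangle$ for $\varphi\in G^\perp$ and almost all $t>0$. If (G1) also holds, then $v(t)=0$ for $t\ge T$.*

*Proof.* We have $\hat v(s)=R(s^p)(s^{p-1}v_0+\mathcal B\hat u(s))$. Since $q$ is odd and $A^qv_0=Ay_0$, this gives $V=s\hat v-v_0$. If (4) holds, then $v_0\perp\mathcal K$ by Theorem 1, and (7) gives $\hat v\perp\mathcal K$. This is (8).

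Conversely, assume (8). Identity (6) holds for every control, and now only its term $j=0$ survives. This yields the stated formula for $\langle y(t),\varphi\rangle$.

For $t\ge T$, the function $P_nv(t)$ is a combination of the exponentials $e^{s(t-T)}$ with $s^p=-\lambda_n^q$. Hence $\langle v(T+\cdot),\varphi\rangle$ is an absolutely convergent series of exponentials, with distinct exponents that tend to infinity in the closed left half-plane. It vanishes by (8), so the residues of its Laplace transform vanish. Therefore $P_nv(t)\in G$ for all $n$ and $t\ge T$. This implies $\langle v(t),A^{q-1}\varphi\rangle=0$, hence (4). Under (G1) it also implies $v(t)=0$. ∎

In terms of Laplace transforms, (8) is the identity between meromorphic functions

$$
\Psi R(s^p)\big(s^{p-1}v_0+\mathcal B\hat u(s)\big)=0. \tag{9}
$$

## 4 Admissible Orders and Strategic Actuators

### 4.1 The orders that are not admissible

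**Theorem 3.** *Let $\alpha\notin\mathfrak A$, and let the closed subspace $G$ contain no eigenfunction.*

*(a) For a distributed control, every element of $\mathcal N_T(G)$ is $C^\infty$ in $\Omega\setminus\overline\omega$.*

*(b) With finitely many actuators, the system is not permanently $G$-controllable.*

*Proof.* If $\alpha$ is irrational, then $\mathcal N_T(G)=\{0\}$ by Theorem 1. So let $\alpha=p/q$ in lowest terms. Put $\theta=0$ if $q$ is even. Otherwise $p\ge3$, and we put $\theta=\pi/p$. Define

$$
s(z)=e^{i\theta}z^{1/\alpha},\qquad \Sigma=\{z:\ |\arg z|\le\alpha\pi/6,\ |z|\ge\lambda_1/2\}.
$$

Then $s(\lambda_n)^p=(-\lambda_n)^q$, and $\operatorname{Re}s(z)\ge0$ on $\Sigma$. Let $y_0\in\mathcal N_T(G)$, with control $u$. Since $G$ contains no eigenfunction, (5) gives

$$
P_ny_0=P_ng(\lambda_n),\qquad g(z):=z^{-1}s(z)\,\mathcal B\hat u(s(z)). \tag{10}
$$

Here $\hat u(s(z))$ is holomorphic and bounded on $\Sigma$.

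(a) The function $g$ takes values in $L^2(\omega)$ and grows polynomially. For a large integer $L$, Cauchy's formula, applied to each projection, gives

$$
A^{-L}y_0=\frac1{2\pi i}\int_{\partial\Sigma}z^{-L}(z-A)^{-1}g(z)\,dz .
$$

Let $\omega'\Subset\Omega\setminus\overline\omega$ and $\chi\in C_c^\infty(\omega')$. All the $A^j\chi$ vanish on $\omega$, so $(z-A)^{-1}A^j\chi=z^j(z-A)^{-1}\chi$ on $\omega$. Pairing the last formula with $A^{N+L}\chi$, we get

$$
\langle y_0,A^N\chi\rangle=\frac1{2\pi i}\int_{\partial\Sigma}z^N\langle g(z),h_z\rangle\,dz,\qquad h_z=(z-A)^{-1}\chi. \tag{11}
$$

Let $\beta\in C^\infty(\overline\Omega)$ be real and vanish on $\omega'$. Testing the equation for $h_z$ with $\beta^2\overline{h_z}$ gives

$$
z\|\beta h_z\|^2-\|\beta\nabla h_z\|^2=2\int_\Omega\beta\,\overline{h_z}\,\nabla\beta\cdot\nabla h_z .
$$

On the two rays of $\partial\Sigma$, the left side has modulus at least $c(|z|\,\|\beta h_z\|^2+\|\beta\nabla h_z\|^2)$. Hence $|z|\,\|\beta h_z\|^2\le C\|h_z\nabla\beta\|^2$.

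Iterating with nested cut-offs, we obtain $\|h_z\|_{L^2(\omega)}\le C_M|z|^{-M}\|\chi\|$ on $\partial\Sigma$, for every $M$. By (11), $\Delta^Ny_0\in L^2(\omega')$ for all $N$. So $y_0$ is smooth in $\omega'$.

(b) Let $\Lambda$ be large, let $\Pi_\Lambda$ be the spectral projection for $[\Lambda,2\Lambda)$, and let $L=\lfloor\Lambda^{1/4}\rfloor$. The function $\xi\mapsto\hat u(s(\Lambda\xi))$ is holomorphic in a fixed neighbourhood of $[1,2]$, with a bound independent of $\Lambda$. By Bernstein's approximation theorem, it differs on $[1,2]$ from a polynomial of degree less than $L$ by at most $Ce^{-cL}$. By (10), the vector $\Pi_\Lambda y_0$ lies within $C\Lambda^{1/\alpha}e^{-cL}$ of

$$
\operatorname{span}\{A^{1/\alpha-1+l}\,\Pi_\Lambda f_i:\ 0\le l<L,\ 1\le i\le m\}.
$$

This space does not depend on $y_0$. Its dimension is at most $mL$, which is less than the rank of $\Pi_\Lambda$ by Weyl's law.

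For $\Lambda=2^j$ with $j$ large, choose a real unit vector $e_j\in\Pi_\Lambda H$ orthogonal to that space. Then $\langle y_0,e_j\rangle=O(2^{-Mj})$ for every $M$ and every $y_0\in\mathcal N_T(G)$. The vectors $\sum_j2^{-aj}e_j$, $a=2,3,\dots$, therefore belong to $D(A)$ and are linearly independent modulo $\mathcal N_T(G)$. ∎

### 4.2 Excitation of the system with a distributed control

We first determine which smooth targets can be held. General position is not assumed.

**Theorem 4.** *Let $\alpha=p/q$ be admissible, $G$ smooth and $T>0$. Consider a distributed control in $\omega$, and assume (S) if $p=2$. The following are equivalent:*

1. *the system is permanently $G$-controllable;*
2. *$\mathcal N_T(G)=G_q$;*
3. *no nonzero element of $\mathcal K$ vanishes on $\omega$.*

*Proof.* Clearly 2 implies 1.

Assume 3. We know that $\mathcal N_T(G)\subset G_q$. Let $y_0\in G_q$, and let $(\tilde v,\tilde u)$ be given by Lemma 1 for $v_0=A^{1-q}y_0$. Put $c_i(t)=\langle\tilde v(t),\psi_i\rangle$. Then

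$$
\partial_t^pc_i=\langle\mathcal B\tilde u,\psi_i\rangle-\langle\tilde v,A^q\psi_i\rangle\in L^2(0,\infty),
$$

and $c_i=0$ on $[T,\infty)$. We have $c_i(0)=0$ because $v_0\perp\mathcal K$. If $p=2$, we also have $c_i'(0)=0$. By 3, there are $\chi_i\in C_c^\infty(\omega)$ with $\langle\chi_i,\psi_j\rangle=\delta_{ij}$. Set

$$
v=\tilde v-\sum_{i=1}^kc_i\chi_i,\qquad u=\tilde u-\sum_{i=1}^k\big((\partial_t^pc_i)\chi_i+c_iA^q\chi_i\big).
$$

Since $A^q\chi_i\in C_c^\infty(\omega)$, the function $u$ is a control in $\omega$ that stops at $T$. The pair $(v,u)$ satisfies (3) and (8). Theorem 2 gives 2.

Finally, suppose that $0\ne\psi\in\mathcal K$ vanishes on $\omega$. Let $y_0\in\mathcal N_T(G)$, so that $\langle v(t),\psi\rangle\equiv0$. Pairing (3) with $\psi$ gives $\langle v(t),A^q\psi\rangle\equiv0$. The function $A^q\psi$ also vanishes on $\omega$, so we may iterate. Hence $\langle v_0,A^{qj}\psi\rangle=0$ for all $j\ge0$.

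These conditions are linearly independent. Otherwise $\psi$ would be a finite sum of eigenfunctions, hence real analytic, hence zero. So 1 fails. ∎

We call a control *frozen* if it is square integrable on $(0,T)$ and equals a constant $u_\infty\in U$ on $(T,\infty)$. Put $\bar y=A^{-1}\mathcal Bu_\infty$. Then $y-\bar y$ solves (1) with datum $y_0-\bar y$ and control $u-u_\infty$. In particular $y(t)\to\bar y$ as $t\to\infty$. Thus (4) can be achieved with final value $u_\infty$ exactly when

$$
\bar y\in G\qquad\text{and}\qquad y_0-\bar y\in\mathcal N_T(G). \tag{12}
$$

**Theorem 5.** *Let $G$ be in general position and $T>0$. Consider a distributed control in $\omega$, where $\Omega\setminus\overline\omega\ne\emptyset$. If $2/\alpha$ is an odd integer, assume (S). The following are equivalent:*

1. *the system is permanently $G$-controllable;*
2. *for every $y_0\in L^2(\Omega)$, some frozen control gives $y(t)\in G$ for all $t>T$;*
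3. *$\alpha=1/q$ or $\alpha=2/q$, with $q\ge3$ odd.*

*In that case $\mathcal N_T(G)=G_q$, a space of codimension $(q-1)r$.*

*Proof.* Suppose that 3 fails. By Theorem 3(a), the elements of $\mathcal N_T(G)$ are smooth in $\Omega\setminus\overline\omega$, so 1 fails. Every $\bar y$ is harmonic there, so 2 fails by (12).

Suppose that 3 holds. By (G2) and Theorem 4, $\mathcal N_T(G)=G_q$, which gives 1. Given $y_0\in H$, condition (G2) provides $\chi\in C_c^\infty(\omega)$ such that, for all $l$,

$$
\langle\chi,A^{q-1}\varphi_l\rangle=0,\qquad \langle\chi,A^i\varphi_l\rangle=\langle A^{1-q}y_0,A^i\varphi_l\rangle\quad(0\le i\le q-2).
$$

Take $u_\infty=A^q\chi$. Then $\bar y=A^{q-1}\chi$ satisfies (12), which gives 2. ∎

### 4.3 Excitation of the system with zone or pointwise actuators

**Theorem 6.** *Let $\alpha=p/q$ be admissible and $G$ in general position. If the system is permanently $G$-controllable with $m$ actuators, then $m\ge(q-1)r+1$.*

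*Proof.* Recall that $k=(q-1)r$. Let $M(\zeta)=\Psi R(\zeta)\mathcal B$, a $k\times m$ matrix. We claim that it has rank $k$ for some $\zeta>0$.

If not, for each $\zeta>0$ there is $0\ne\psi_\zeta\in\mathcal K$ such that $R(\zeta)\psi_\zeta$ is annihilated by all the actuators. By (9), the vector $A^{1-q}R(\zeta)\psi_\zeta$ lies in $\mathcal N_T(G)^\perp$, which is finite-dimensional. So there is a finite relation $\sum_jc_jR(\zeta_j)\psi_{\zeta_j}=0$, with distinct $\zeta_j$ and nonzero $c_j$.

Write $\psi_{\zeta_j}=\sum_l\pi_{jl}(A)\varphi_l$, with polynomials $\pi_{jl}$ of degree at most $q-2$. Clearing denominators and using (G2), we get

$$
\sum_j\frac{c_j\pi_{jl}(x)}{\zeta_j+x^q}\equiv0\qquad\text{for each }l.
$$

The denominators are pairwise coprime and have degree $q$. So all the $\pi_{jl}$ vanish, a contradiction. This proves the claim, and hence $m\ge k$.

Suppose that $m=k$. Then $D=\det M\not\equiv0$. Let $y_0\in\mathcal N_T(G)$, with control $u$. By (9),

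$$
D(s^p)\,\hat u(s)=-s^{p-1}\operatorname{adj}M(s^p)\,\Psi R(s^p)v_0 .
$$

If $p=2$, this shows that $\hat u$ is odd. It is bounded for $\operatorname{Re}s\ge0$, hence everywhere. Liouville's theorem gives $u=0$.

If $p=1$, then $R(s)$ is bounded on every sector $|\arg s|\le\theta<\pi$. So are $D$ and $D\hat u$. If $u\ne0$, Lemma 3(a) gives $\theta\in(\pi/2,\pi)$ such that $D$ decays exponentially on the ray $\arg s=\theta$. Lemma 3(b), on the half-plane $\theta-\pi\le\arg s\le\theta$, then gives $D\equiv0$. Thus again $u=0$.

Now (5) and (G1) give $y_0=0$. So $\mathcal N_T(G)=\{0\}$, a contradiction. ∎

We now show that the bound is attained on $\Omega=(0,1)$. Put $w_n(x)=\sqrt2\sin(n\pi x)$ and $\mu_n=(n\pi)^{2q}$. A *random actuator* in a nonempty open interval $I\subset(0,1)$ is one of the following:

* the pointwise actuator $\delta_b$, with $b$ uniformly distributed in $I$;
* the zone actuator $\mathbf 1_I\sum_nn^{-1}\xi_nw_n$, with independent standard Gaussian variables $\xi_n$.

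Let $Y=L^2(0,1)$ if $\alpha\ne2/3$, and $Y=H_{5/8}\supset D(A)$ if $\alpha=2/3$.

**Theorem 7.** *Let $\Omega=(0,1)$, let $\alpha=p/q$ be admissible, and let $G$ be in general position. Take $m\ge(q-1)r+1$ independent random actuators, each of either type, in arbitrary intervals. Almost surely, for every $T>0$,*

$$
G_q\cap Y\subset\mathcal N_T(G)\subset G_q .
$$

*In particular, the system is permanently $G$-controllable. If $m\ge qr$, then almost surely (4) can be achieved for every $y_0\in Y$ by a frozen control.*

*Proof.* For the first assertion we may take $m=k+1$. The first $k$ actuators will enforce (9). The last one will remove the poles that this creates.

**Step 1. The zeros of the first $k$ actuators.** Assume for now that

**(A1)** $f_1,\dots,f_k$ are linearly independent as functionals on $\mathcal K$.

Let $\mathcal B_1=(f_1,\dots,f_k)$, and choose the basis of $\mathcal K$ so that $\Psi\mathcal B_1$ is the identity. Put $M(\zeta)=\Psi R(\zeta)\mathcal B_1$ and $\mathbb D_n=\{|\zeta+\mu_n|<1\}$. Outside these discs, $R(\zeta)$ has norm at most $1$ on every $H_\sigma$. Since $\mathcal K\subset H_\infty$, we have there, as $|\zeta|\to\infty$,

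$$
\zeta\Psi R(\zeta)=\Psi-\zeta^{-1}\big(\Psi A^q-\Psi A^{2q}R(\zeta)\big)=\Psi+O(|\zeta|^{-1})\quad\text{in }\mathcal L(H_{-1},\mathbb C^k). \tag{13}
$$

In particular, $\zeta M(\zeta)=\mathrm{Id}+O(|\zeta|^{-1})$ outside the discs.

Consider the spaces

$$
E_\zeta=\{\eta\in H_\infty:\ (\zeta+A^q)\eta\in\mathcal K\},\qquad\zeta\in\mathbb C.
$$

They have dimension $k$ and admit local holomorphic bases $\vartheta_1(\zeta),\dots,\vartheta_k(\zeta)$. Away from the points $-\mu_n$, take $\vartheta_i=R(\zeta)\psi_i$. On $\mathbb D_n$, use (G1) to choose a real basis $\psi_i'$ of $\mathcal K$ with $\langle\psi_1',w_n\rangle\ne0$ and $\psi_i'\perp w_n$ for $i\ge2$. Then take

$$
\vartheta_1=(\zeta+\mu_n)R(\zeta)\psi_1',\qquad \vartheta_i=R(\zeta)\psi_i'\quad(i\ge2).
$$

These extend holomorphically to $\zeta=-\mu_n$ and still form a basis there.

Let $N(\zeta)=(\langle f_j,\vartheta_i(\zeta)\rangle)_{i,j}=(N_1,N_2)$, where $N_1$ consists of the first $k$ columns. Let $Z$ be the zero set of $\det N_1$. It does not depend on the bases, and it is discrete by (13).

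On $\mathbb D_n$, $\det N_1$ is a nonzero constant times $(\zeta+\mu_n)\det M(\zeta)$. By (13) and the argument principle, for large $n$ it has exactly one zero $\zeta_n$ in $\mathbb D_n$. This zero is simple, and it is real by symmetry. By (13), the set $Z$ contains only finitely many other points.

For large $n$ there is thus a real $\eta_n\in E_{\zeta_n}\setminus\{0\}$, unique up to a factor, that is annihilated by $f_1,\dots,f_k$. We claim that it can be normalized so that

$$
\eta_n=w_n+\kappa_n+O(\mu_n^{-1})\quad\text{in }H_2\subset C^2[0,1],\qquad(\kappa_n)\text{ bounded in }\mathcal K. \tag{14}
$$

Indeed, write $(\zeta_n+A^q)\eta_n=\zeta_n\kappa_n$ with $\kappa_n\in\mathcal K$. Then $\eta_n=aw_n+\zeta_nR_n\kappa_n$ for some $a$, where $R_n=\sum_{j\ne n}(\zeta_n+\mu_j)^{-1}P_j$ has norm at most $1$. As in (13),

$$
\zeta_nR_n\kappa_n=(1-P_n)\kappa_n+O(\mu_n^{-1}\|\kappa_n\|)=\kappa_n+O(\mu_n^{-1}\|\kappa_n\|)\quad\text{in }H_2 .
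$$

Apply $f_1,\dots,f_k$ to $\eta_n$. The numbers $\langle f_j,w_n\rangle$ are bounded, so (A1) gives $\|\kappa_n\|\le C|a|+C\mu_n^{-1}\|\kappa_n\|$. Hence $a\ne0$ for large $n$, and the choice $a=1$ gives (14).

**Step 2. Three almost sure properties.** We show that, almost surely, (A1) holds together with

**(A2)** $N(\zeta)$ has rank $k$ for every $\zeta\in\mathbb C$;

**(A3)** $|\langle f_{k+1},\eta_n\rangle|\ge n^{-9/4}$ for all large $n$.

These are Borel conditions, so we may check them by conditioning on the earlier actuators.

By (G2), a nonzero element of $\mathcal K$ is nonzero almost everywhere. The same holds for $\eta\in E_\zeta$. Indeed, if $\eta$ vanishes on a set of positive measure, then all its derivatives vanish almost everywhere on that set, and so does $(\zeta+A^q)\eta\in\mathcal K$. Thus $(\zeta+A^q)\eta=0$. So $\eta$ is a multiple of some $w_n$, and therefore $\eta=0$.

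Consequently, a random actuator almost surely does not annihilate a given nonzero element of $\mathcal K$ or of $E_\zeta$. Property (A1) follows by induction.

Let $d_j(\zeta)$ be the dimension of the subspace of $E_\zeta$ annihilated by $f_1,\dots,f_j$. We prove by induction that, almost surely, $d_j(\zeta)\le k-j+1$ for all $\zeta$. This is clear for $j=0$. Assume it for some $j\le k$, and let

$$
Z_j=\{\zeta:\ d_j(\zeta)=k-j+1\}.
$$

This set depends only on $f_1,\dots,f_j$. It is almost surely countable, because it lies in $Z$ for any completion of $f_1,\dots,f_j$ that satisfies (A1). So, almost surely, $f_{j+1}$ lowers the dimension at every point of $Z_j$. Elsewhere, $d_{j+1}\le d_j\le k-j$. This completes the induction, and $d_{k+1}\equiv0$ is (A2).

For (A3), fix $f_1,\dots,f_k$, and first let $f_{k+1}$ be pointwise. On each interval $[j/(4n),(j+1)/(4n)]$, either $|w_n'|\ge n\pi$ throughout or $|w_n''|\ge n^2\pi^2$ throughout. By (14), for large $n$, either $|\eta_n'|\ge n$ or $|\eta_n''|\ge n^2$ throughout that interval. For $\varepsilon\le1$, the set $\{|\eta_n|\le\varepsilon\}$ thus meets each interval in measure at most $C\sqrt\varepsilon/n$. So the inequality in (A3) fails with probability at most $Cn^{-9/8}$.

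Now let $f_{k+1}$ be a zone actuator in $I$. Then $\langle f_{k+1},\eta_n\rangle$ is Gaussian, with standard deviation $\pi\|\mathbf 1_I\eta_n\|_{H_{-1/2}}$. Take a nonzero $\beta\in C_c^\infty(I)$ with $\beta\geq0$. By (14), $\langle\eta_n,\beta w_n\rangle\to\int\beta>0$, while $\|\beta w_n\|_{H_{1/2}}\le Cn$. So the standard deviation is at least $c/n$, and the inequality fails with probability at most $Cn^{-5/4}$.

In both cases, the Borel–Cantelli lemma gives (A3).

**Step 3. The last control.** Fix actuators satisfying (A1)–(A3), a time $T$, and $y_0\in G_q\cap Y$. For $g\in L^2(0,T;\mathbb C)$, define the meromorphic function

$$
W(s)=-M(s^p)^{-1}\Psi R(s^p)\big(s^{p-1}v_0+f_{k+1}\hat g(s)\big). \tag{15}
$$

Then $\hat u=(W,\hat g)$ solves (9). We choose $g$ so that $W$ is entire. In a local basis, (15) reads

$$
N_1(s^p)W(s)=-b(s)-N_2(s^p)\hat g(s),\qquad b_i(s)=s^{p-1}\langle v_0,\vartheta_i(s^p)\rangle .
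$$

So poles can occur only where $s^p\in Z$. Take $n_0$ large, and let $S$ be as in Lemma 2.

Let $s_0\in S$, with $s_0^p=\zeta_n$. Then $\det N_1(s^p)$ has a simple zero at $s_0$. The rows of $\operatorname{adj}N_1(\zeta_n)$ are multiples of the coordinate vector of $\eta_n$. By Cramer's rule, $W$ is holomorphic at $s_0$ provided that

$$
\hat g(s_0)=-s_0^{p-1}\,\frac{\langle v_0,\eta_n\rangle}{\langle f_{k+1},\eta_n\rangle}. \tag{16}
$$

Since $v_0\perp\mathcal K$, (14) and (A3) bound the right side by

$$
Cn^{9/4+q(p-1)}\big(n^{2-2q}|\langle y_0,w_n\rangle|+n^{-2q}\big).
$$

This is square summable for every $y_0\in L^2$ if $p=1$ or $q\ge5$. For $\alpha=2/3$ it equals $C(n^{5/4}|\langle y_0,w_n\rangle|+n^{-3/4})$, which is square summable for $y_0\in H_{5/8}$.

Let $s_0$ be one of the finitely many remaining points with $s_0^p\in Z$. By (A2), the system $N(s^p)X(s)=-b(s)$ has a holomorphic solution $X=(X_1,X_2)\in\mathbb C^k\times\mathbb C$ near $s_0$. Then

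$$
N_1(W-X_1)=N_2(X_2-\hat g).
$$

So $W$ is holomorphic at $s_0$ if $\hat g-X_2$ vanishes there at least to the order of $\det N_1(s^p)$.

Lemma 2 provides a function $g$ that satisfies all these conditions together with (16).

**Step 4. The first $k$ controls.** Suppose that $|s|$ is large and that $s^p$ lies outside the discs. By (13), $M(s^p)^{-1}\Psi R(s^p)=\Psi+O(|s|^{-p})$. Since $\Psi v_0=0$, we obtain

$$
|W(s)|\le C\big(|s|^{-1}+|\hat g(s)|\big)\le C\big(1+e^{-T\operatorname{Re}s}\big).
$$

The components of $\{s:\ s^p\in\mathbb D_n\}$ have diameter at most $2$. By the maximum principle, the second bound holds in all of $\mathbb C$, with a larger constant. The line $\operatorname{Re}s=2$ avoids these components, so the first bound shows that $W$ is square integrable on it.

By the Paley–Wiener theorem, $W$ is the transform of a function in $L^2(0,T;\mathbb C^k)$. Together with $g$, this function forms a control that satisfies (9), and hence (8). Its real part also satisfies (8). By Theorem 2, $y_0\in\mathcal N_T(G)$. The other inclusion is Theorem 1.

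**Step 5. Frozen controls.** Let $m\ge qr$. A nontrivial combination of the $qr$ functions $A^{-i}\varphi_l$, $1\le i\le q$, is nonzero almost everywhere, as one sees by applying $A^q$ and using (G2). So the matrix of their pairings with the actuators almost surely has rank $qr$.

We can therefore choose $u_\infty$ with $\bar y\in G$ and $y_0-\bar y\in G_q$. The Fourier coefficients of $\bar y$ are $O(n^{-2})$, so $\bar y\in Y$. Hence (12) holds. ∎

## 5 Fractional Optimal Control

Let $U_{ad}$ be the set of controls that stop at $T$ and achieve (4). We consider the problem

$$
\inf\{\mathcal J(u):\ u\in U_{ad}\},\qquad \mathcal J(u)=\frac12\int_0^T\|u(t)\|_U^2\,dt. \tag{17}
$$

The constraint involves a fractional equation on an infinite horizon. Theorem 2 lets us replace it by a penalization of integer order on $[0,T]$. With $v$ as in that theorem, put

$$
\mathcal E(u)=\int_0^T|\Psi v(t)|^2dt+\sum_{j=0}^{p-1}\|\partial_t^jv(T)\|_{H_{-1}}^2,\qquad \mathcal J_\epsilon=\mathcal J+\frac1{2\epsilon}\mathcal E .
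$$

**Theorem 8.** *Let $\alpha$ be admissible, $G$ in general position, and $y_0\in\mathcal N_T(G)$. Then (17) has a unique solution $u^*$. The minimizers $u_\epsilon$ of $\mathcal J_\epsilon$ converge to $u^*$ in $L^2(0,T;U)$ as $\epsilon\to0$.*

*Proof.* By Theorem 2, $U_{ad}=\{\mathcal E=0\}$. The functional $\mathcal E$ is the squared norm of a continuous affine map. So $U_{ad}$ is a nonempty closed affine space, and $u^*$ and $u_\epsilon$ exist and are unique.

From $\mathcal J_\epsilon(u_\epsilon)\le\mathcal J(u^*)$ we get $\|u_\epsilon\|\le\|u^*\|$ and $\mathcal E(u_\epsilon)\to0$. Every weak limit point therefore lies in $U_{ad}$ and equals $u^*$. The bound on the norms makes the convergence strong. ∎

## 6 Examples

In the first two examples, $\Omega=(0,1)$ and $G=\{\varphi\}^\perp$, where

$$
\varphi(x)=\sum_{n\ge1}2^{-n}\sin(n\pi x)=\frac{2\sin\pi x}{5-4\cos\pi x}.
$$

This function is real analytic and none of its coefficients vanishes. So $G$ is in general position.

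### 6.1 Example 1: case of zone actuators

This example exhibits the cancellation of the memory in closed form. Let $\alpha=1/3$ and

$$
\chi=10\sin\pi x-32\sin2\pi x+24\sin3\pi x .
$$

Then $\langle\chi,\varphi\rangle=\langle\chi,A\varphi\rangle=0$ and $\langle\chi,A^2\varphi\rangle=60\pi^4$. Take $y_0=A^2\chi$, which is not in $G$. With $c(t)=\max(1-t/T,0)$, apply the source $c'(t)\chi+c(t)A^3\chi$. The solution of (3) is $v=c(t)\chi$. By Theorem 2,

$$
\langle y(t),\varphi\rangle=60\pi^4\max(1-t/T,0).
$$

Two actuators suffice for this particular datum. By Theorems 6 and 7, exactly three are needed to treat all of $G_3$.

### 6.2 Example 2: case of pointwise actuators

Let $\alpha=0.4=2/5$, and consider

$$
{}^CD^{0.4}y=\partial_x^2y+\sum_{j=1}^m\delta_{b_j}u_j(t),\qquad y(0,t)=y(1,t)=0.
$$

For $m=5$, almost every $(b_1,\dots,b_5)$ and every $T>0$, Theorem 7 gives

$$
\mathcal N_T(G)=\Big\{y_0:\ \sum_n2^{-n}n^{-2j}\langle y_0,w_n\rangle=0,\quad j=1,2,3,4\Big\}.
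$$

If the five inputs are frozen at suitable values, every $y_0\in L^2(0,1)$ can be held in $G$. For $m\le4$, no choice of positions gives permanent $G$-controllability.

### 6.3 Example 3: the role of the geometry

Let $\Omega$ be the unit disc and $\overline\omega\subset\Omega$. The eigenvalues have multiplicity at most two [23, §15.28]. So there are subspaces $G$ in general position of every codimension $r\ge2$. For such a $G$ and $\alpha=1/q$ with $q\geq3$ odd, Theorem 5 gives permanent controllability.

Now let $\alpha=2/q$ with $q\geq3$ odd, and let $y_0\in\mathcal N_T(G)$. Apply (5) at $s=i\lambda^{q/2}$. For every normalized eigenfunction $w$ with eigenvalue $\lambda$, we get

$$
|\langle y_0,w\rangle|\le C\lambda^{q/2-1}\|w\|_{L^2(\omega)}.
$$

The normalized whispering gallery modes, proportional to $J_n(j_{n,1}|x|)\cos n\theta$, have $\lambda\sim n^2$ and are exponentially small on $\omega$, by the asymptotics of Bessel functions [23]. The argument that ends the proof of Theorem 3 then shows that permanent controllability fails. So the orders $2/q$ do require a geometric assumption.

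## 7 Conclusion

Memory prevents a sub-diffusion from coming to rest, but for certain orders it does not prevent the state from settling in a subspace. For targets in general position, under the stated assumptions on the control region, these orders are $1/q$ and $2/q$ with $q\ge3$ odd. They are exactly the rational orders $p/q\in(0,1)$ for which $s^p=(-\lambda)^q$, $\lambda>0$, has no root in the open right half-plane. The hidden system is of heat type when $p=1$ and of plate type when $p=2$. On an interval, the minimal number of zone or pointwise actuators is $(q-1)r+1$.

Several questions remain open. Our positive results require smooth normal vectors, so they do not cover targets defined by averages over subregions. We have not determined when finitely many actuators suffice for $d\ge2$, nor the weakest geometric condition for the orders $2/q$. It would also be useful to know how closely the state can be held near $G$ when the order is only close to an admissible value.

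## References

[1] R. Metzler and J. Klafter, The random walk's guide to anomalous diffusion: a fractional dynamics approach, *Phys. Rep.* **339** (2000), 1–77.

[2] K. Fujishiro and M. Yamamoto, Approximate controllability for fractional diffusion equations by interior control, *Appl. Anal.* **93** (2014), 1793–1810.

[3] Q. Lü and E. Zuazua, On the lack of controllability of fractional in time ODE and PDE, *Math. Control Signals Systems* **28** (2016), Art. 10.

[4] S.-E. Chorfi, F. Et-tahri and L. Maniar, Lack of terminal null controllability for abstract time-fractional evolution equations, arXiv:2612.17757.

[5] F. W. Chaves-Silva, X. Zhang and E. Zuazua, Controllability of evolution equations with memory, *SIAM J. Control Optim.* **55** (2017), 2437–2459.

[6] D. Cardona, S.-E. Chorfi, F. Et-tahri and L. Maniar, Controllability of nonlocal partial differential equations, arXiv:2610.38933.

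[7] J.-L. Lions, *Contrôlabilité exacte, perturbations et stabilisation de systèmes distribués*, Tome 1, Masson, Paris, 1988.

[8] T. Karite, A. Boutoulout and D. F. M. Torres, Enlarged controllability and optimal control of sub-diffusion processes with Caputo fractional derivatives, *Progr. Fract. Differ. Appl.* **6** (2020); arXiv:1911.10199.

[9] J. Janno and Y. Kian, Inverse source problem with a posteriori boundary measurement for fractional diffusion equations, arXiv:2207.06468.

[10] M. Yamamoto, Uniqueness for inverse source problems for fractional diffusion-wave equations by data during not acting time, arXiv:2207.04999.

[11] J. Janno, Uniqueness of simultaneous reconstruction of general space- and time-dependent sources and initial states in fractional diffusion equations and systems from single boundary measurements, arXiv:2604.25266.

[12] B. Baeumer, M. M. Meerschaert and E. Nane, Brownian subordinators and fractional Cauchy problems, *Trans. Amer. Math. Soc.* **361** (2009), 3915–3930.

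[13] R. Gorenflo, A. A. Kilbas, F. Mainardi and S. V. Rogosin, *Mittag-Leffler Functions, Related Topics and Applications*, Springer, 2014.

[14] L. Miller, Resolvent conditions for the control of unitary groups and their approximations, *J. Spectr. Theory* **2** (2012), 1–55.

[15] G. Lebeau, Contrôle de l'équation de Schrödinger, *J. Math. Pures Appl.* **71** (1992), 267–291.

[16] G. Lebeau and L. Robbiano, Contrôle exact de l'équation de la chaleur, *Comm. Partial Differential Equations* **20** (1995), 335–356.

[17] L. Miller, On the controllability of anomalous diffusions generated by the fractional Laplacian, *Math. Control Signals Systems* **18** (2006), 260–271.

[18] N. Burq and M. Zworski, Geometric control in the presence of a black box, *J. Amer. Math. Soc.* **17** (2004), 443–471.

[19] A. E. Ingham, Some trigonometrical inequalities with applications to the theory of series, *Math. Z.* **41** (1936), 367–379.

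[20] H. O. Fattorini and D. L. Russell, Uniform bounds on biorthogonal functions for real exponentials with an application to the control theory of parabolic equations, *Quart. Appl. Math.* **32** (1974), 45–69.

[21] R. P. Boas, *Entire Functions*, Academic Press, New York, 1954.

[22] K. Uhlenbeck, Generic properties of eigenfunctions, *Amer. J. Math.* **98** (1976), 1059–1078.

[23] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed., Cambridge University Press, 1944.
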